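# The Continuous Limit of Accelerated ADMM with Constraints: Quantized Relaxation and Uncomputable Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order differential inclusions have been proposed as the large-penalty limit of the accelerated alternating direction method of multipliers (ADMM) on nonsmooth problems. Under a constraint, such an inclusion does not say how a trajectory leaves the boundary. In this paper, we determine what the algorithm does there. For analytic data and a trajectory that meets a smooth boundary transversally, a continuous limit exists if and only if the relaxation parameter is $\alpha=\sin^2(\pi/N)$ for an integer $N\ge2$. The limit then rebounds with coefficient of restitution $\cos^N(\pi/N)$. For polyhedral constraints, a different obstruction appears at the standard value $\alpha=1$. We construct one linear program and a computable sequence of starting points for which the limit always exists, but approximating it to constant accuracy solves the halting problem. Hence the continuous limit of accelerated ADMM, and that of FISTA, admits no computable error bound.

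## 1 Introduction

Since the work of Su et al. (2016), accelerated methods have often been studied through their continuous limits. França et al. (2018a) applied this approach to ADMM with smooth objectives. Apidopoulos et al. (2018) proposed a differential inclusion for FISTA (Beck & Teboulle, 2009). Yuan et al. (2019) and França et al. (2018b) did the same for nonsmooth ADMM variants, allowing objectives that take the value $+\infty$.

We consider the basic constrained case

$$\underset{x,z\in\mathbb R^d}{\text{minimize}}\ f(x)+g(z)\quad\text{subject to}\quad x=z,\tag{1.1}$$

where $f$ is smooth and convex and $g$ is the indicator of a closed convex set $C$. Accelerated generalized ADMM (G-ADMM), with penalty $\rho>0$, relaxation $\alpha\in(0,2)$ and friction $r>0$, is

$$\begin{aligned}
x_{k+1}&=\operatorname*{argmin}_x\Big\{f(x)+\tfrac\rho2\|x-\hat z_k+\hat u_k\|^2\Big\},\\
z_{k+1}&=\Pi_C\big(\alpha x_{k+1}+(1-\alpha)\hat z_k+\hat u_k\big),\\
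u_{k+1}&=\hat u_k+\alpha x_{k+1}+(1-\alpha)\hat z_k-z_{k+1},\\
(\hat z_{k+1},\hat u_{k+1})&=(z_{k+1},u_{k+1})+\gamma_{k+1}(z_{k+1}-z_k,\ u_{k+1}-u_k).
\end{aligned}\tag{1.2}$$

Here $\gamma_{k+1}=k/(k+r)$, $\hat z_0=z_0=x_0$ and $\hat u_0=u_0=0$. The unrelaxed method goes back to Goldstein et al. (2014).

Theorem 6 of Yuan et al. (2019) states that, with $t=\rho^{-1/2}k$ and $\rho\to\infty$, this method is described by

$$\tfrac1\alpha\Big(\ddot X+\tfrac rt\dot X\Big)+\partial(f+g)(X)\ni0.\tag{1.3}$$

Their derivation presupposes that a limit exists. They then study the *shock solutions* of (1.3), obtained by Moreau–Yosida regularization, which rebound elastically (Attouch et al., 2002). However, (1.3) permits any rebound speed. To use it as a model, one needs to know whether the iterates have a limit, which solution that limit is, and how large $\rho$ must be.

### 1.1 Our Contributions

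For smooth boundaries, we answer the first two questions. The values

$$\alpha=\sin^2(\pi/N)=1,\ \tfrac34,\ \tfrac12,\ \tfrac{5-\sqrt5}{8},\ \tfrac14,\ \dots$$

produce a definite impact law (Theorem 1). For every other $\alpha\in(0,2)$, the limit fails to exist on *every* problem whose first impact is transversal (Theorem 2). After such an impact, the elastic solution is not the limit for any $\alpha$.

For polyhedra, we show that the third question has no computable answer, even when the limit is known to exist (Theorem 3). The infinitely many impacts near a corner can carry out an arbitrary computation in finite time.

The closest earlier work is in nonsmooth mechanics. Paoli & Schatzman (2002) prove convergence of schemes designed to have a prescribed restitution. Their inelastic scheme is essentially (1.2) with $\alpha=1$, so that case of Theorem 1 is not new, and our compactness argument follows their approach. The dependence on $\alpha$ is new. Discontinuous dependence on data at corners is studied by Paoli (2005). The accumulation of impacts in finite time is known as inelastic collapse (McNamara & Young, 1992).

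Simulating machines by piecewise linear maps is classical (Moore, 1990; Koiran et al., 1994), as is compressing the simulation into finite time (Asarin & Maler, 1998). Tao (2017) embeds Turing machines in potential wells that need not be convex. In optimization, Chatziafratis et al. (2019) prove PSPACE-hardness for online gradient descent, and Moursi et al. (2025) identify the limit point of FISTA in the affine-quadratic case. Theorem 3 uses only projections onto one convex polyhedron. Its proof must also control the discrete algorithm after the step size becomes too coarse to resolve the computation.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\Pi_C$ for the projection onto $C$. We set $h=\rho^{-1/2}$ and $Z_\rho(t)=z_{\lfloor t/h\rfloor}$. The *continuous limit* is the locally uniform limit of $Z_\rho$ on $[0,\infty)$ as $\rho\to\infty$, if it exists. Other notation is local to the section where it appears.

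## 2 Continuous Limit at a Smooth Boundary

During an impact, the normal component of the iteration is governed by a scalar recursion. Let $\mathcal T(S)=S$ for $S\ge0$ and $\mathcal T(S)=(1-\alpha)S$ for $S<0$, and consider

$$S_{j+1}=2\mathcal T(S_j)-\mathcal T(S_{j-1}),\qquad S_{-1}=1-\phi,\quad S_0=-\phi.\tag{2.1}$$

The *phase* $\phi\in[0,1]$ is the fraction of a step by which the method first overshoots the boundary. If $(S_j)$ is eventually a nonnegative arithmetic progression, we denote its difference by $e_\alpha(\phi)$. The phase keeps changing as $\rho$ grows, so a limit requires $e_\alpha$ to be constant.

### 2.1 Main Results

**Assumption 1.** *The function $f$ is convex with Lipschitz gradient. The set $C$ is closed and convex, with $C^1$ boundary and inward unit normal $n$. The point $x_0$ lies in the interior of $C$.*

**Definition 1.** *A solution of (1.3) is a locally Lipschitz curve $X:[0,\infty)\to C$ with $X(0)=x_0$ and $\dot X(0+)=0$, whose velocity has locally bounded variation and satisfies*

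$$d\dot X+\big(\tfrac rt\dot X+\alpha\nabla f(X)\big)\,dt=n(X)\,d\lambda$$

*for a measure $\lambda\ge0$ carried by the contact times $\{t:X(t)\in\partial C\}$. It has restitution $e$ at a contact time $t$ if*

$$\langle n,\dot X(t+)\rangle=-e\,\langle n,\dot X(t-)\rangle.$$

*The contact is transversal if $\langle n,\dot X(t-)\rangle<0$.*

Until the first contact, every solution equals the *free trajectory*. This is the solution of $\dot X(t)=-\alpha t^{-r}\int_0^ts^r\nabla f(X(s))\,ds$ with $X(0)=x_0$, which is unique by Gronwall's inequality.

**Theorem 1** (Impact Law)**.** *Let Assumption 1 hold and $\alpha\in(0,1]$. Every sequence $\rho\to\infty$ has a subsequence along which $Z_\rho$ converges locally uniformly to a solution of (1.3). At each contact time, this solution has restitution $e_\alpha(\phi)<1$ for some $\phi\in[0,1]$.*

*If $\alpha=\sin^2(\pi/N)$ for an integer $N\ge2$, the restitution is $\cos^N(\pi/N)$ at every contact time.*

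The theorem allows grazing, sliding and accumulating impacts.

**Theorem 2** (Nonexistence)**.** *Let Assumption 1 hold, and let $\alpha\in(0,2)$ not be of the form $\sin^2(\pi/N)$. Suppose that the free trajectory first meets $\partial C$ at time $t_*$, and does so transversally. Then $Z_\rho(t)$ has no limit as $\rho\to\infty$ for any $t>t_*$ sufficiently close to $t_*$.*

For the converse we use the uniqueness theorem of Ballard (2000). Suppose that the force is analytic in position, velocity and time, and that $C=\{G\le0\}$ with $G$ analytic and $\nabla G\neq0$ on $\partial C$. Then a solution with a fixed restitution $e\in[0,1]$ is determined by its initial position and velocity. We apply this from a small positive time, where all solutions agree. Theorems 1 and 2 then give the following.

**Corollary 1.** *Let Assumption 1 hold, let $f$ and $C$ be analytic in this sense, and suppose that the free trajectory has a transversal first contact. For $\alpha\in(0,2)$, the continuous limit exists if and only if $\alpha=\sin^2(\pi/N)$ for an integer $N\ge2$. It is then the unique solution with restitution $\cos^N(\pi/N)$.*

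**Remark 1.** Formula (A.1) below gives these exact values.

| $\alpha$ | $e_\alpha(\phi)$ |
|---|---|
| $1$ | $0$ |
| $3/4$ | $1/8$ |
| $3/5$ | $\max(0.224-0.0768\phi,\ 0.08+0.144\phi)$ |
| $1/2$ | $1/4$ |
| $1/4$ | $27/64$ |

The elastic law $e=1$ appears only in the further limit $N\to\infty$.

## 3 Continuous Limit on Linear Programs

We now take $\alpha=1$ and a linear objective. Then (1.2) reduces to

$$z_{k+1}=\Pi_C\big(z_k+\gamma_k(z_k-z_{k-1})-\rho^{-1}\nabla f\big),\tag{3.1}$$

with no momentum in the first step. This is also FISTA with step size $1/\rho$.

Fix a two-counter machine $\mathcal M$ for which it is undecidable whether $\mathcal M$ halts from the counter values $(n,0)$. Such a machine exists (Minsky, 1967).

**Theorem 3** (Uncomputable Limit)**.** *For every $r>0$ there are a rational polyhedron $C$, a rational linear function $f$ bounded below on $C$, a rational time $T$, and a bounded computable sequence of rational points $x^{(n)}\in C$ with the following properties.*

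1. *For every $n$, the iteration (3.1) started at $x^{(n)}$ has a continuous limit $X^{(n)}$.*
2. *For $t\ge T$, the first coordinate of $X^{(n)}(t)$ is at least $1$ if $\mathcal M$ halts from $(n,0)$, and is $0$ otherwise.*

*If $r>1$, then for all large $\rho$ the iterates converge to an optimal solution $z_\infty(\rho)$. Moreover $z_\infty(\rho)\to X^{(n)}(\infty)$, and property 2 holds at $t=\infty$.*

For rational $r$ and $\rho$, every iterate can be computed exactly. An effective error bound would therefore decide the halting problem.

**Corollary 2.** *Let $r$ be rational. No algorithm approximates $X^{(n)}(T)$ within $1/3$ for all $n$. In particular, there is no computable function $\rho_0(n)$ such that $\|Z_\rho(T)-X^{(n)}(T)\|\le1/3$ whenever $\rho\ge\rho_0(n)$.*

The construction has three parts.

- The trajectory spirals into the apex of a cone, making infinitely many revolutions in finite time. Each revolution performs one step of $\mathcal M$.
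- Halting releases a small velocity, which a later corner amplifies to a fixed size.
- At finite $\rho$ the simulation eventually fails and could release a false signal. An *alarm* detects the loss of resolution shortly beforehand and outweighs any such signal. This makes the limit exist for every $n$.

## 4 Conclusions

Under constraints, the inclusion (1.3) does not determine the behavior of accelerated ADMM. At a smooth boundary it must be supplemented by an impact law, and a single law exists only for a discrete set of relaxation parameters. On polyhedra the limit can exist without being computable. The latter is a worst-case result about trajectories and selected solutions, and it does not contradict known rates for objective values.

## A Preliminaries on Impacts

Put $\bar\alpha=1-\alpha$.

**Lemma 1.**

1. *For $\alpha\le1$, $e_\alpha$ is defined on $[0,1]$. It is positive if $\alpha<1$.*
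2. *If $\alpha=\sin^2(\pi/N)$, then $e_\alpha\equiv\cos^N(\pi/N)$.*
3. *For every other $\alpha\in(0,2)$, $e_\alpha$ is defined, positive and strictly monotone on some open interval of phases.*

*Proof.* If $\alpha=1$, then $S_j=0$ for $j\ge2$.

If $\alpha>1$ and $\phi>1/\alpha$, then $\mathcal T(S_0)>0$ and $\mathcal T(S_0)-\mathcal T(S_{-1})=\alpha\phi-1>0$. Hence $e_\alpha(\phi)=\alpha\phi-1$.

Now let $\alpha=\sin^2\omega$ with $0<\omega<\pi/2$. The sequence

$$q_j=\bar\alpha^{(j-1)/2}\,\frac{\sin j\omega}{\sin\omega}$$

satisfies $q_0=0$, $q_1=1$ and $q_{j+1}=\bar\alpha(2q_j-q_{j-1})$. Therefore

$$S_j=-\phi q_{j+1}-(1-\phi)q_j\qquad(0\le j\le J),$$

where $J\ge1$ is the first index with $S_J\ge0$. Let $N=\lceil\pi/\omega\rceil\ge3$. Then $q_1,\dots,q_{N-1}>0$, $q_N\le0$ and $q_{N+1}<0$, so $J\in\{N-1,N\}$. From index $J$ on, the sequence is arithmetic with the positive difference

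$$e_\alpha(\phi)=S_J-\bar\alpha S_{J-1}=\bar\alpha q_{J-1}-(1-\alpha\phi)q_J.\tag{A.1}$$

If $\omega\ne\pi/N$, then $q_N<0$ and $J=N$ for small $\phi$. So (A.1) has nonzero slope there.

If $\omega=\pi/N$, then $q_N=0$ and $J=N$ for all $\phi<1$. Thus $e_\alpha(\phi)=\bar\alpha q_{N-1}=\cos^N(\pi/N)$. The sequence for $\phi=1$ is a shift of that for $\phi=0$. □

For the algorithm, define

$$s_k=z_k+u_k,\qquad w_k=s_k-\alpha u_k,\qquad d_k=w_k-w_{k-1},\qquad d_0=0.$$

The first line of (1.2) says $x_{k+1}=\hat z_k-\hat u_k-h^2\nabla f(x_{k+1})$. Substituting it gives

$$\begin{aligned}
p_k&:=\gamma_kd_k-\alpha h^2\nabla f(x_{k+1}),&s_{k+1}&=w_k+p_k,\\
u_{k+1}&=s_{k+1}-\Pi_C(s_{k+1}),&d_{k+1}&=p_k-\alpha u_{k+1}.
\end{aligned}\tag{A.2}$$

**Lemma 2.** *If $\alpha\le1$, then*

$$\|d_{k+1}\|^2+\alpha\bar\alpha\|u_{k+1}\|^2+\alpha^2\|u_{k+1}\|^2\le\|p_k\|^2+\alpha\bar\alpha\|u_k\|^2.\tag{A.3}$$

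*Moreover $e_\alpha(\phi)<1$.*

*Proof.* The projection gives $\langle u_{k+1},z_{k+1}-z_k\rangle\ge0$. Since $z_{k+1}-z_k=d_{k+1}-\bar\alpha(u_{k+1}-u_k)$, we obtain

$$2\langle u_{k+1},d_{k+1}\rangle\ge\bar\alpha\big(\|u_{k+1}\|^2-\|u_k\|^2\big).$$

Expanding $\|p_k\|^2=\|d_{k+1}+\alpha u_{k+1}\|^2$ proves (A.3).

Recursion (2.1) is (A.2) with $C=[0,\infty)$, $f=0$, $\gamma_k=1$ and incoming speed one. At least one of its terms is negative, so summing (A.3) gives $e_\alpha(\phi)^2<1$. □

**Lemma 3.** *Let Assumption 1 hold and $\alpha\in(0,2)$. Along a sequence $h\to0$, let $k_0=k_0(h)$ satisfy $u_{k_0-2}=u_{k_0-1}=0\ne u_{k_0}$. Suppose that*

$$k_0h\to t_*>0,\qquad s_{k_0}\to\bar x,\qquad d_{k_0-1}/h\to v,\qquad\|u_{k_0}\|/h\to\phi\sigma,$$

*where $n=n(\bar x)$ and $\sigma=-\langle n,v\rangle>0$. If $e=e_\alpha(\phi)$ is defined, then for every sufficiently large fixed $j$,*

$$d_{k_0+j}/h\to v^+:=v+(1+e)\sigma n.$$

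*If $e>0$, there is also $\epsilon>0$ such that, for small $h$, $u_k=0$ whenever $k_0+j\le k\le k_0+\epsilon/h$.*

*Proof.* Since $\partial C$ is $C^1$, the sets $(C-z_{k_0})/h$ converge to the half-space $\{\langle n,\cdot\rangle\ge0\}$, and their projections converge locally uniformly. Over a fixed number of steps, $\gamma_k\to1$ and the force in (A.2) is $O(h^2)$. By induction on $j$,

$$\langle n,s_{k_0+j}-z_{k_0}\rangle/(\sigma h)\to S_j,$$

while the tangential part of $d_{k_0+j}/h$ tends to that of $v$. This proves the first claim.

If $e>0$, then $S_j>0$ for large $j$, so $u_{k_0+j}=0$ for small $h$. Near $\bar x$, a short move from a point of $C$ in a direction close to $v^+$ stays in $C$. While $u_k=0$, the velocity $d_k/h$ changes by $O(h)$ per step. The second claim follows by induction. □

## B Proofs of the Theorems Related to Smooth Boundaries

### B.1 Proof of Theorem 1

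We work on a bounded time interval; a diagonal argument then covers $[0,\infty)$.

(i) *Bounded speed.* Let $E_k=(\|d_k\|^2+\alpha\bar\alpha\|u_k\|^2)^{1/2}$. By (A.3),

$$\max\{E_{k+1},\ \alpha\|u_{k+1}\|\}\le E_k+\alpha h^2\|\nabla f(x_{k+1})\|.\tag{B.1}$$

Set $M_k=1+\max_{j\le k}\big(\|w_j\|+(E_j+\|u_j\|)/h\big)$. A proximal step does not increase the gradient norm, so

$$\|\nabla f(x_{k+1})\|\le\|\nabla f(\hat z_k-\hat u_k)\|=O(M_k).$$

Summing (B.1) gives $M_{k+1}=O(1+h\sum_{j\le k}M_j)$. By Gronwall's inequality, $M_k=O(1)$. Thus $d_k$ and $u_k$ are $O(h)$.

Since $x_0$ is interior, $u_k=0$ on a fixed initial time interval, and there $d_k=O(kh^2)$. Afterwards $1-\gamma_k=O(h)$. In both ranges $(1-\gamma_k)d_k=O(h^2)$, so

$$d_{k+1}-d_k=-\alpha u_{k+1}+O(h^2).\tag{B.2}$$

(ii) *Compactness.* If $C$ contains the ball of radius $\delta$ about $x_0$, then $\langle u_k,w_k-x_0\rangle\ge\delta\|u_k\|$. Take the inner product of (B.2) with $w_{k+1}-x_0$ and sum by parts:

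$$\alpha\delta\sum_{k\le K}\|u_k\|\le\sum_{k<K}\langle d_k,d_{k+1}\rangle-\langle d_K,w_K-x_0\rangle+O(h)=O(h).\tag{B.3}$$

So the velocities $d_{\lfloor t/h\rfloor}/h$ have uniformly bounded variation. By Helly's theorem, along a subsequence they converge almost everywhere to the velocity of a curve $X$ in $C$, and $Z_\rho\to X$ uniformly.

Each nonzero $-u_k$ is a positive multiple of $n(z_k)$. The measures $\sum_k\alpha h^{-1}\|u_k\|\delta_{kh}$ are bounded by (B.3), so along a further subsequence they converge weakly to some $\lambda\ge0$, carried by the contact times. Since $n$ is continuous, passing to the limit in (A.2) shows that $X$ is a solution.

(iii) *The impact law.* Let $t_*$ be a contact time, and put $v^\pm=\dot X(t_*\pm)$ and $\sigma=-\langle n,v^-\rangle\ge0$. By Definition 1, $v^+$ and $v^-$ have the same tangential part. By (B.1),

$$\|v^+\|\le\liminf E_{k(h)}/h\qquad\text{whenever }k(h)h\to t_*.\tag{B.4}$$

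Suppose $\sigma=0$. By (B.3), $u_{\lfloor t/h\rfloor}/h\to0$ in $L^1$. Along a subsequence we can therefore choose $k(h)h\to t_*$ with $d_{k(h)}/h\to v^-$ and $u_{k(h)}/h\to0$. Then (B.4) forces $\langle n,v^+\rangle=0$, as required.

Suppose $\sigma>0$. Then $X$ is interior on some interval $[t_*-\epsilon,t_*)$. Let $k_0$ be the first index after $(t_*-\epsilon)/h$ with $u_{k_0}\ne0$. We have $k_0h\to t_*$, since otherwise (B.2) would carry $X$ out of $C$. By (B.2) again, $d_{k_0-1}/h\to v^-$. So Lemma 3 applies along a subsequence, with some $\phi\in[0,1]$.

If $\alpha<1$, then $e_\alpha(\phi)>0$, and Lemma 3 with (B.2) gives restitution $e_\alpha(\phi)$. If $\alpha=1$, then $E_{k_0+j}/h$ tends to the tangential speed, and (B.4) gives restitution $0$. Lemmas 1 and 2 complete the proof. □

### B.2 Proof of Theorem 2

Until it first leaves $C$, the sequence $s_k$ equals the unconstrained run $\tilde s_k(h)$. In that run $u_k=0$ and $\alpha$ only scales $f$. By the preceding proof, it converges to the free trajectory, and by (B.2) its velocities converge uniformly.

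Fix $\phi\in(0,1)$, and let $\sigma>0$ be the normal speed at $t_*$. Take $\epsilon$ small and $k$ large. As $h$ increases from $(t_*-\epsilon)/k$ to $(t_*+\epsilon)/k$, the point $\tilde s_k(h)$ moves continuously from inside $C$ to a fixed distance outside. Hence its distance to $C$ equals $\phi\sigma h_k$ for some $h_k$ in this range.

By transversality, $kh_k\to t_*$. The preceding iterate lies inside $C$ at depth $(1-\phi+o(1))\sigma h_k$, and all earlier iterates lie inside as well. So Lemma 3 applies with phase $\phi$.

If $e_\alpha(\phi)>0$, then along this sequence every limit point of $Z_\rho(t)$, for $t$ slightly larger than $t_*$, has the form

$$X(t_*)+(t-t_*)\big(v+(1+e_\alpha(\phi))\sigma n\big)+O\big((t-t_*)^2\big).$$

Lemma 1 provides two phases with different positive values of $e_\alpha$. They give different limit points. □

## C Proof of the Theorem Related to Linear Programs

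### C.1 Force-Free Runs

Let $K$ be a cone defined by inequalities $\langle\nu,z\rangle\ge0$. We call $\nu$ a *wall* and $\langle\nu,z\rangle$ its *gap*. Given times $\theta_k$ with steps $\Delta_k=\theta_k-\theta_{k-1}>0$, a *force-free run* is

$$z_{k+1}=\Pi_K(z_k+\Delta_{k+1}v_k),\qquad v_k=(z_k-z_{k-1})/\Delta_k.\tag{C.1}$$

Thus $v_{k+1}-v_k=\sum_\nu\lambda_\nu\nu$. The *impulse* $\lambda_\nu$ is nonnegative, and it vanishes unless the gap of $\nu$ at $z_{k+1}$ is zero. The *rate* of $\nu$ is $\langle\nu,v_k\rangle$.

A run computed with some of the walls is the true run for as long as it satisfies the others. A *uniform motion* is an affine function $U(\theta)$. A run *follows* $U$ if $z_k=U(\theta_k)$ for at least two consecutive indices.

In C.2–C.5 we assume $\varpi\Delta\le\Delta_k\le\Delta$ during the simulation, where $\varpi=2^{-r-1}$, and we let $\Delta\to0$. Section C.6 reduces (3.1) to this setting.

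**Lemma 4** (Orthogonal Walls)**.** *Suppose that the walls are pairwise orthogonal and that the run follows a uniform motion $U$ on which all rates are negative. Then $z_k=\Pi_K(U(\theta_k))$ from then on. Once all gaps are zero, the run follows the orthogonal projection of $U$ onto the complement of the span of the walls.*

*Proof.* The recursion decouples along the walls. Each gap decreases linearly until it is truncated to zero, and then stays zero. The remaining components are unaffected. □

**Lemma 5** (Switch)**.** *Let the walls be $m$ and $m+p$, where $\|m\|=1$ and $0\ne p\perp m$. Put $G=\langle m,z\rangle$ and $Y=\langle p,z\rangle$. Suppose that the run follows a uniform motion with velocity $v$, on which $\dot G=-\sigma$ and $\dot Y=\sigma'\in[0,\sigma)$. Let this motion leave $K$ at time $\theta_c$, with $Y=Y_c$, and set*

$$\lambda_*=\frac{\sigma-\sigma'}{1+\|p\|^2},\qquad\theta_s=\frac{\max(-Y_c,0)}{\sigma'+\lambda_*\|p\|^2}.$$

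*From the first grid time after $\theta_c+\theta_s$, the run follows a uniform motion with $G=0$ and velocity $v+\sigma m+\lambda p$, where $0\le\lambda\le\lambda_*$. Moreover:*

1. *If $Y_c\ge0$, then $\lambda=0$. If $\theta_s\ge2\Delta$, then $\lambda=\lambda_*$. In both cases the run samples a curve that does not depend on the grid.*
2. *If $\sigma'=0$, then $\lambda\|p\|^2\le|Y_c|/(\varpi\Delta)$.*

*Proof.* Impulses never decrease $\dot Y$, so $Y$ is nondecreasing. If $Y_c\ge0$, only the wall $m$ acts, and Lemma 4 applies.

Let $Y_c<0$. With the wall $m+p$ alone, the run samples a curve on which $G=-Y$ and $\dot Y=\sigma'+\lambda_*\|p\|^2$ after $\theta_c$. This curve is feasible until $\theta_c+\theta_s$. At the next grid index $k$, the true run has $G_k=0$ and $Y_k\ge0$. Afterwards only $m$ acts, and the motion is uniform.

At step $k$, either $m+p$ gives no impulse or $Y_k=0$. In both cases $\dot Y\le\sigma'+\lambda_*\|p\|^2$, so $\lambda\le\lambda_*$.

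If $\theta_s\ge2\Delta$, the two preceding iterates lie on the sliding segment. The extrapolated point then has $Y>0$, so only $m$ acts at step $k$. This proves the first assertion.

For the second, the wall $m+p$ can act only at points with $Y\le0$. At its last impulse, the increment of $Y$ is therefore at most $|Y_c|$. □

### C.2 The Base Cone

Take a cone in $\mathbb R^3$ over a regular heptagon, with inward unit normals $m_1,\dots,m_7$ and face angle $\ell$. An *ideal trajectory* moves uniformly in a face. At each edge its velocity is projected onto the plane of the next face.

Let $R$ be the distance to the apex, $V$ the speed, and $\psi$ the angle between the velocity and the direction to the apex. Within a face, $\psi$ increases by the angle swept, and $RV\sin\psi$ is constant. At an edge, the radial velocity is unchanged and the transverse speed is multiplied by $\langle m_i,m_{i+1}\rangle$. As $\ell\to0$, this factor tends to $c_7=\cos(2\pi/7)\approx0.623$.

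From the bisector of one face to that of the next, the ratio $\psi/\ell$ is therefore transformed by

$$x\mapsto c_7\big(x+\tfrac12\big)+\tfrac12+o(1).$$

For small $\ell$, this maps $[1/4,3]$ into $[0.9,2.7]$. Over a full revolution, $V$ is multiplied by a factor that is below one and tends to one. The radius is multiplied by at most $(3/0.9)c_7^7+o(1)<1/5$.

Fix a small $\ell$ and put $I=[\ell/4,3\ell]$. All these inequalities are strict. We may thus perturb the $m_i$ to rational unit vectors, and replace the bisector of face 7 by a nearby rational *start ray* in that face. An ideal trajectory that leaves the start ray with $\psi\in I$ returns to it with $\psi$ in the interior of $I$, and with

$$c_0R<R'<R/4,\qquad V/2<V'<(1-c_0)V\tag{C.2}$$

for a constant $c_0>0$. By compactness, we may also assume that it meets each face with normal speed at least $2c_0V$. Its radial velocity is always negative.

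Finally, fix a vector $\bar m$ in the interior of the cone, and a nonzero rational vector $b$ on the edge between faces 1 and 2.

### C.3 The Walls

**The machine.** We may assume that each state $q$ tests one counter and has two rules, one for zero and one for nonzero. We let the halting state pass to an idle state that loops forever. A *halting rule* is then applied once if $\mathcal M$ halts, and never otherwise. Number the rules $1,\dots,P$.

Encode a configuration as

$$a=(1,\ \mathbf 1_q,\ 2^{-n_1},\ 2^{-n_2})\in\mathbb R^D,\qquad\|a\|\le2,$$

where $\mathbf 1_q$ is the indicator vector of the state. Write $a_0$ for the first entry. Rule $j$ acts by a rational matrix $L_j$. If it belongs to state $q$ and tests the entry $x$, put

$$\ell_j(a)=\pm\big(\tfrac34a_0-x\big)+2(a_0-a_q),$$

with the plus sign for the zero rule. Then $\ell_j(a)\le-1/4$ for the applicable rule, and $\ell_j(a)\ge1/4$ for every other rule.

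**The memory.** We use positive rational parameters, chosen in this order: $c$ small, $\beta$ small, $M$ large, $\Gamma$ large. Put $\kappa=1/(2\Gamma^2)$, where $\Gamma$ is large enough that $\kappa<\min(c_0,1/4)$. Choose an integer $J$ and a number $\tau$ with

$$(2\kappa)^J\le\beta^2\varpi,\qquad\tau=\kappa^{J+1}.\tag{C.3}$$

The memory space is

$$H=H_0\oplus\mathbb R^{P+1}\oplus\mathbb R^{4D},\qquad H_0=\mathbb R^D\oplus\mathbb R^D\oplus\mathbb R^{4D}.$$

The coordinates $y_0,\dots,y_P$ of $\mathbb R^{P+1}$ are the *selectors*. Define $Sa=(-\tau a_0,M\ell_1(a),\dots,M\ell_P(a))$.

Every rational positive definite $D\times D$ matrix equals $N^\top N$ for a rational $4D\times D$ matrix $N$, by $LDL^\top$ factorization and the four-square theorem. For $\Gamma$ large, uniformly in $\tau\le1$, we can therefore choose rational $N_j$ and $N$ such that the maps

$$E_ja=(a,\ (L_j-\mathrm{Id})a,\ N_ja)\in H_0,\qquad Ea=(a,0,0,Sa,Na)\in H$$

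satisfy $E_j^\top E_j=E^\top E=\Gamma\,\mathrm{Id}$. Let $\mathcal V_j$ and $\mathcal V$ be their ranges, and let $\mathcal D=\{(a,a,0,0,0):a\in\mathbb R^D\}$. Successive orthogonal projections onto $\mathcal V_j$, $\mathcal D$ and $\mathcal V$ act as follows:

$$(a,0,0)\ \mapsto\ \frac{E_ja}{\Gamma}\ \mapsto\ \frac{(L_ja,L_ja,0,0,0)}{2\Gamma}\ \mapsto\ \kappa EL_ja.\tag{C.4}$$

The second projection also erases whatever lies outside $H_0$.

**Grooves.** Let $W\subset H$ be a rational subspace, and let $m\perp W$ be a rational vector with $1\le\|m\|\le2$. A *groove* $\mathcal G(m,W)$ is an orthogonal rational basis of $\mathbb Rm\oplus W$ whose elements have the form $m+w$, with $w\in W$ and

$$\|w\|\le\Lambda:=2\sqrt{\dim H}+1.$$

To obtain one, take an orthonormal basis making equal acute angles with $m$, approximate it by rational vectors, orthogonalize and rescale. By Lemma 4, passing through a groove erases the $W$-components of position and velocity. The bound $\Lambda$ does not depend on our parameters.

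**The cone $K$.** The ambient space is $\mathbb R^3\oplus H\oplus\mathbb R^5$. The last five coordinates are the halting signal $\eta$, the alarm $\mu$, two auxiliary coordinates $\zeta,\chi$, and the output $\xi$. Bold letters denote coordinate unit vectors. Put $p_j=\mathbf y_j+\boldsymbol\eta$ for halting rules and $p_j=\mathbf y_j$ otherwise.

The *machine walls* are grouped by the faces of the base cone.

| Face | Walls | Purpose |
|---|---|---|
| 1 | $m_1$ and $m_1+\beta\mathbf y_0$ | test the resolution |
| 2 | $m_2$ and $m_2+\beta(\mathbf y_0+\boldsymbol\mu-c\beta b)$ | raise the alarm |
| 3 | $m_3$ and $\mathcal G(m_3+\beta p_j,\ H_0\ominus\mathcal V_j)$ for $1\le j\le P$ | apply a rule |
| 4 | $m_4$ | separate grooves |
| 5 | $\mathcal G(m_5,\ H\ominus\mathcal D)$ | erase |
| 6 | $m_6$ | separate grooves |
| 7 | $\mathcal G(m_7,\ H\ominus\mathcal V)$ | write the selectors |

For small $\beta$, walls of cyclically consecutive faces have positive inner products.

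There are also two *output walls*, with an integer $M'\ge1$ to be chosen:

$$\nu_A=-\boldsymbol\zeta+\boldsymbol\chi+\boldsymbol\eta,\qquad\nu_B=-\boldsymbol\zeta+2\boldsymbol\chi+M'\boldsymbol\mu+\boldsymbol\xi.$$

No impulse decreases $\dot\eta$, $\dot\mu$, $\dot\chi$ or $\dot\xi$. These four coordinates start at zero with zero velocity, so they are always nonnegative and nondecreasing.

### C.4 One Revolution

In this subsection we omit the output walls and the coordinates $\zeta,\chi,\xi$. The run is in *state $(R,V,s,a)$* if it follows a uniform motion with these properties:

- Its base component moves in face 7 and crosses the start ray with radius $R$, speed $V$ and angle $\psi\in I$.
- Its memory component is the constant $sEa$.
- It has $\eta\equiv0$, unless a halting rule has already been applied.

**Lemma 6.** *Suppose that the run is in state $(R,V,s,a)$, that rule $j$ applies to $a$, and that at the crossing*

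$$2\sqrt\Gamma\,s\le\beta^2R,\qquad\mu\le\beta^2R,\qquad\dot\mu\le\beta^2V,\qquad\Delta V\le s.\tag{C.5}$$

*After a time $O(R/V)$ the run is in a state $(R',V',\kappa s,L_ja)$ satisfying (C.2). During this revolution:*

1. *The velocity $\dot\eta$ changes only if $j$ is a halting rule, and then it becomes a number in $(0,\beta V]$.*
2. *If $\Delta V\le\tau s$, then $\dot\mu$ does not change, and the run samples a curve that does not depend on the grid.*
3. *If $\tau s\le\beta^2\varpi\Delta V$, then $\dot\mu$ increases by at least $c_0\beta V$.*

*Proof.* Rescale space and time so that $R=V=1$. Then $\Delta\le s\le\beta^2$, and the memory has norm at most $\beta^2$. Implicit constants depend only on the base cone and $\dim H$.

Divide the ideal revolution into seven legs, where leg $i$ runs from the middle of face $i-1$ to the middle of face $i$. On leg $i$ we compute the run using only the walls of face $i$, and verify the following.

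($*$) The base stays within $O(\beta)$ of the ideal trajectory, and the memory and $\mu$ stay $O(\beta)$. Before the leg ends, the run follows a new uniform motion that satisfies the walls of face $i$ at all later times. Apart from $\dot\eta$, its velocity is within $O(\beta)$ of the ideal one.

This justifies ignoring the other walls. On leg $i$, the run equals the incoming uniform motion plus a nonnegative combination of walls of face $i$. The walls of face $i-1$ therefore hold, by the positivity of inner products. For each remaining face, the ideal gap is bounded below on this leg, so its walls hold for small $\beta$. The coordinate $\eta\ge0$ only increases gaps.

*Leg 1.* Apply Lemma 5 with $p=\beta\mathbf y_0$, $\sigma'=0$ and $Y_c=-\beta\tau s$. The sliding time is $\theta_s=\tau s/(\beta\lambda_*)=O(\beta)$, so ($*$) holds.

In case 2 we have $\theta_s\ge2\Delta$, so the outgoing velocity satisfies $\dot y_0=\beta\lambda_*\ge c_0\beta$. In case 3, Lemma 5 gives $\dot y_0\le\tau s/(\varpi\Delta)\le\beta^2$.

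*Leg 2.* Apply Lemma 5 with $p=\beta(\mathbf y_0+\boldsymbol\mu-c\beta b)$, which is orthogonal to $m_2$. Here

$$Y=\beta\big(y_0+\mu-c\beta\langle b,z\rangle\big).$$

On arrival, $\langle b,z\rangle$ lies between two positive constants and is decreasing. Hence $0\le\sigma'=O(\beta^2)$. Since $y_0\ge-\beta^2$, we get $\theta_s=O(c+\beta)$. This fits within the leg if $c$ is small, and ($*$) follows.

In case 2, $y_0$ has grown to at least a constant multiple of $\beta$. For small $c$ this gives $Y_c>0$, so the alarm wall does not act.

In case 3, both $y_0$ and $\mu$ are $O(\beta^2)$. Then $-Y_c$ is at least a constant multiple of $c\beta^2$, and $\theta_s$ is at least a constant multiple of $c$. For small $\beta$ we have $\theta_s\ge2\Delta$, so $\dot\mu$ increases by $\beta\lambda_*\ge c_0\beta$.

*Leg 3.* The $H_0$-component is the constant $(sa,0,0)$. The selectors satisfy $y_j\le-Ms/4$, and $y_{j'}\ge Ms/4$ for the other rules $j'$.

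First use only the groove of rule $j$. By Lemma 4, its gaps close within time $O(s)$ of the moment when the incoming motion has $\langle m_3,z\rangle=\beta|y_j|$. Until the last gap closes, the correction to that motion is $O(s)$. So for $M$ large,

$$\langle m_3,z\rangle\ge\beta Ms/4-O(s)\ge2s$$

up to that time. The $H_0$-component has then become the constant $sE_ja/\Gamma$.

After this, $\langle m_3,z\rangle$ decreases at a rate of order $\beta^2$. It reaches zero after a time that is at least $2s\ge2\Delta$ and at most $O(|y_j|/\beta)=O(\beta)$. From then on we use only the wall $m_3$, whose impulses increase every gap of face 3.

Throughout the leg, $\langle m_3,z\rangle\ge0$ and the $H_0$-component is $O(s)$. The gaps of the other grooves are thus at least $\beta Ms/4-O(s)>0$. This proves ($*$).

If $j$ is a halting rule and $\sigma\le1$ is the incoming normal speed, then $\dot\eta$ becomes $\beta\sigma/(1+2\beta^2)$. Otherwise $\dot\eta$ is unchanged.

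*Legs 4–7.* Lemma 4 applies, because the memory and its velocity are $O(\beta)$. All gaps of a groove close within time $O(\beta)$ of the ideal impact, which gives ($*$). Leg 5 erases the selectors together with their velocities. By (C.4), leg 7 leaves the constant memory $\kappa sEL_ja$.

The final base motion lies in face 7 and is $O(\beta)$-close to the ideal one. The strict inequalities of C.2 therefore persist. Legs 3–7 always sample a curve determined by the incoming motion, and in case 2 so do legs 1 and 2. □

### C.5 The Alarm and the Output

Fix a rational base point on the start ray, with radius $R_0$. Fix a rational base velocity in face 7, with speed $V_0\le1/2$ and angle $\psi\in(\ell/4,\ell/2)$. Choose a rational $s_0>0$ with $2\sqrt\Gamma s_0\le\beta^2R_0$.

By (C.2), the ratio $R/V$ at least halves in each revolution. So there is a rational constant $\Theta$ exceeding, by at least one, the total duration of any sequence of revolutions covered by Lemma 6.

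Let $U_n(\theta)=U_n(0)+\theta v_0$ be the uniform motion with these base data, with memory $s_0Ea$ for the initial configuration $a$ on input $n$, and with

$$\zeta=\theta-\Theta,\qquad\eta=\mu=\chi=\xi=0.$$

The output walls are inactive for $\theta<\Theta$.

**Lemma 7.** *For a suitable $M'$ independent of $n$, the force-free run that starts by following $U_n$ converges, locally uniformly in $\theta$, as $\Delta\to0$. In the limit,*

$$\xi(\theta)=\frac{\max(\theta-\Theta,0)}{6+M'^2}\ \text{ if }\mathcal M\text{ halts},\qquad\xi\equiv0\ \text{ otherwise}.$$

*Moreover $\langle v_0,v_k\rangle>0$ for all $k$.*

*Proof.* (i) *Exact simulation.* Number the revolutions by $l$, and put $Q_l=s_l/(\Delta V_l)$. Whenever Lemma 6 applies,

$$\kappa\le Q_{l+1}/Q_l\le2\kappa.$$

The first condition in (C.5) persists because $\kappa<c_0$.

Let $l_0$ be the first index with $\tau Q_{l_0}<1$. Before revolution $l_0$, part 2 of Lemma 6 applies. So $\mu\equiv0$, and the run samples a fixed curve that simulates $\mathcal M$. As $\Delta\to0$, we have $l_0\to\infty$, and both $R_{l_0}$ and $V_*:=V_{l_0}$ tend to zero.

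(ii) *The alarm precedes any error.* We claim that, for a constant $\varepsilon>0$, the run reaches $\dot\mu\ge\varepsilon V_*$ by the end of a correctly simulated revolution.

For small $\Delta$ we have $l_0\ge1$, so $Q_{l_0}\ge\kappa/\tau=\kappa^{-J}$. Suppose that revolution $l\in[l_0,l_0+J]$ starts with $\dot\mu<\varepsilon V_*$. Then $Q_l\ge1$. The time since the start of revolution $l_0$ is $O(R_{l_0}/V_*)$, so $\mu=O(\varepsilon R_{l_0})$. Also $R_l\ge c_0^JR_{l_0}$ and $V_l\ge2^{-J}V_*$. For small $\varepsilon$, (C.5) holds and revolution $l$ is simulated correctly.

If this continues up to $l=l_0+J$, then $\tau Q_l\le\beta^2\varpi$ by (C.3). Part 3 of Lemma 6 gives $\dot\mu\ge c_0\beta2^{-J}V_*$, which is at least $\varepsilon V_*$ for small $\varepsilon$. This proves the claim.

(iii) *Later errors are small.* Let $z^\circ$ denote the component in $\mathbb R^3\oplus H$. Fix the other coordinates at their values at step $k+1$. Then $z^\circ_{k+1}$ is the projection of $z_k^\circ+\Delta_{k+1}v_k^\circ$ onto the corresponding slice of $K$. This slice contains $z_k^\circ$, because $\eta$ and $\mu$ are nondecreasing. Hence

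$$\|v^\circ_{k+1}\|\le\|v^\circ_k\|.$$

From revolution $l_0$ onward, $\|v_k^\circ\|\le V_*$, so $z^\circ$ stays within $o(1)$ of the origin on bounded time intervals.

Every machine wall has positive inner product with $\bar m$, while the output walls are orthogonal to $\bar m$. Summing the increments of $\langle\bar m,v_k\rangle$ shows that the machine impulses from revolution $l_0$ onward total at most $C_1V_*$, for a constant $C_1$. In particular, they add at most $C_1V_*=o(1)$ to each of $\dot\eta$ and $\dot\mu$. Together with (i), this proves convergence for $\theta\le\Theta$. We choose $M'\ge C_1/\varepsilon$.

(iv) *Impulses of the output walls.* Each output wall $\nu$ has nonnegative inner product with every wall. Its rate therefore starts at $-1$ and never decreases. At any step where it acts, its resulting rate is nonpositive, so its total impulse is at most $1/\|\nu\|^2$. One step after its gap reaches zero, its rate is nonnegative, and it cannot act again.

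Thus each output wall acts in at most two consecutive steps. If the other output wall does not act in those steps, the effect is to project the velocity onto $\nu^\perp$, up to $o(1)$ by (iii).

The impulse bounds also give $\dot\zeta\ge1-\frac13-\frac17$. Since the base speed is at most $V_0$, we obtain $\langle v_0,v_k\rangle\ge\dot\zeta-V_0^2>0$.

(v) *The machine does not halt.* Compute the run without $\nu_B$. The preceding estimates still hold, and $\xi\equiv0$. The difference of the two output gaps is

$$\langle\nu_B-\nu_A,z\rangle=\chi-\eta+M'\mu.$$

Impulses of $\nu_A$ change $\dot\chi$ and $\dot\eta$ equally. By (ii), the machine walls add nothing to $\dot\eta$ until $\dot\mu\ge\varepsilon V_*$. Afterwards they add at most $C_1V_*\le M'\dot\mu$. The difference therefore starts at zero and is nondecreasing.

So $\nu_B$ is always satisfied, and this is the true run. By (iv), it converges to a curve with one output impact, at time $\Theta$.

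(vi) *The machine halts.* For small $\Delta$, the halting rule is applied before revolution $l_0$. At time $\Theta$ the limit has $\mu=0$, $\eta>0$ and $0<\dot\eta\le\beta$. The wall $\nu_B$ is therefore reached at time $\Theta+o(1)$, while the gap of $\nu_A$ is bounded away from zero. By (iv),

$$\dot\xi\to\frac1{\|\nu_B\|^2}=\frac1{6+M'^2}.$$

The limiting rate of $\nu_A$ is now $-1+\dot\eta+3/(6+M'^2)<0$. That wall is reached at a strictly later limiting time, and (iv) determines the outgoing velocity. This last impact does not affect $\xi$. □

### C.6 Proof of Theorem 3

It remains to produce a force-free run from rest using a linear objective. Add a height coordinate $\omega$, and set $f(x,\omega)=\omega$ and

$$C=\big\{(x,\omega):\ x\in K,\ \ \omega\ge0,\ \ \omega+\langle v_0,x-U_n(0)\rangle\ge0\big\}.$$

The last two constraints form a floor and a ramp. Since $v_0$ has no memory component, $C$ does not depend on $n$. For a large rational $B$, start on the ramp at

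$$x^{(n)}=\big(U_n(-B),\ B\|v_0\|^2\big).$$

Because the initial angle satisfies $\psi<\ell/2$, we may assume that the reversed base velocity points into face 7. Hence $U_n(\theta)\in K$ for all $\theta\le0$. The points $x^{(n)}$ are thus feasible, bounded, rational and computable.

While the iterates of (3.1) are on the ramp, they have the form $(U_n(\theta_k),-\theta_k\|v_0\|^2)$, where

$$\Delta_{k+1}=\gamma_k\Delta_k+g_0h^2,\qquad g_0=(1+\|v_0\|^2)^{-1}.$$

This gives $\Delta_k=g_0h^2(k-1+r)/(r+1)$ for $k\ge2$. At the first step where the recursion would make $\theta$ positive, the projection instead gives $\omega=0$ and $\theta_{k+1}=\max(\theta_k+\gamma_k\Delta_k,0)$. The increment changes by only $O(h^2)$.

From then on, define the grid by $\Delta_{k+1}=\gamma_k\Delta_k$. Without the ramp, (3.1) keeps $\omega=0$, and its $x$-component is exactly the force-free run (C.1). The ramp remains satisfied, since $\langle v_0,v_k\rangle>0$ by Lemma 7.

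As $h\to0$, the times $\theta_{\lfloor t/h\rfloor}$ converge locally uniformly to

$$\theta(t)=\begin{cases}B\,(t^2/t_0^2-1),&t\le t_0,\\[2pt]2B\displaystyle\int_1^{t/t_0}u^{-r}\,du,&t\ge t_0,\end{cases}\qquad t_0^2=\frac{2B(r+1)}{g_0}.$$

Choose $B$ so that $\theta(2t_0)\ge\Theta+1$, and take a rational $T\ge2t_0$. For small $h$, the steps on $[t_0,2t_0]$ are of order $h$ and differ by a factor of at most $2^{r+1}$. This verifies the assumption on the grid in C.1.

Lemma 7 now gives the continuous limit. For $t\ge T$, its coordinate $\xi$ is zero if $\mathcal M$ does not halt, and at least $1/(6+M'^2)$ if it does. Multiplying $C$, $f$ and the starting points by $6+M'^2$ multiplies every iterate by the same factor. Listing $\xi$ first proves properties 1 and 2.

Finally, let $r>1$. The force-free speeds are at most $\|v_0\|$, and the sum of the steps $\Delta_k$ after time $t\ge2t_0$ is $O(t^{1-r})$, uniformly for small $h$. Each run therefore converges to a point with $\omega=0$, which is optimal. The same tail bound makes the convergence to $X^{(n)}$ uniform on $[0,\infty]$. □
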